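# Late Binding Gives Wide Parallel Jobs Zero Queueing Delay with a Load-Independent Probe Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng and Wang asked how many of $N$ servers a parallel job must probe so that queueing adds only a vanishing fraction to its delay. For $k$ independent exponential tasks, with $k$ suitably scaled and load $\lambda$ in the sub-Halfin–Whitt regime, they showed that batch-filling succeeds with $d=\omega\big(\frac{1}{(1-\lambda)\log k}\big)$ probes per task.

We determine the minimum for policies that may prioritize jobs and may hold a task until a probed server asks for it (late binding). Assume $N(1-\lambda)=\omega(k\log N)$. If $k/\log k=\Omega(\log^2N)$, then zero queueing delay is achievable if and only if $d=\omega(1/\log k)$. In this range, the threshold tends to zero and does not depend on the load.

More generally, let a job be any directed acyclic graph of $k$ non-preemptive tasks with i.i.d. service times of finite variance. Let $P$ be its mean work divided by its mean critical path length. If $P=\Omega(\log^2N)$, then under the same load condition an average of $\omega(P)$ probes per job is sufficient and $(1-o(1))P$ is necessary. Our policy gives a few jobs low priority and many probes. We show that in heavy traffic, probing the same number of random servers for every job costs an unbounded factor more.

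## 1 Introduction

A job in a data-parallel cluster ends only when its last task ends, so one badly placed task delays the whole job. A dispatcher can guard against this by probing more servers, but probes are costly. The question is how few are enough.

For single-task jobs under the power-of-$d$-choices policy, the load decides the answer. Only a fraction $1-\lambda$ of the servers are idle, and $d$ must be roughly of order $1/(1-\lambda)$ for waiting to vanish [10, 13].

Weng and Wang [19] posed the question for jobs with $k$ independent exponential tasks. They studied batch-filling [20], which probes $kd$ servers and places all $k$ tasks at once. Let $\lambda=1-\beta N^{-\alpha}$ with $0<\alpha<1/2$. When $k/\log k=\Omega(\log N)$ and $k=o(N^{1/2-\alpha}/\log^2N)$, they proved that $d=\omega\big(\frac1{(1-\lambda)\log k}\big)$ suffices, with a small fraction of jobs dropped. For $k\to\infty$ with $k=e^{o(\sqrt{\log N})}$, they proved that batch-filling fails if $d=e^{o(\log N/\log k)}$. They left open the exact threshold and the treatment of general or correlated service times.

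This paper asks for the minimum over all probing policies, and it allows precedence constraints among tasks. For jobs of sufficient width, that minimum is set by the parallelism of the job alone.

**Zero queueing delay with precedence constraints.** Let $T$ be the delay of a job, $W$ its total work, and $T^*$ the length of its critical path. The job would have delay $T^*$ with unlimited servers. Following [19], a policy has *zero queueing delay* if
$$\frac{\mathbb E[T]-\mathbb E[T^*]}{\mathbb E[T^*]}\to0\qquad\text{as }N\to\infty .$$
The ratio $P=\mathbb E[W]/\mathbb E[T^*]$ is the *average parallelism* [4]. In the model of [19], $P\sim k/\ln k$.

**Probe overhead and late binding.** As in [19], a job can use only the randomly sampled servers that it has probed, and the probe overhead $d$ is the mean number of probes per task. Unlike batch-filling, our policy does not place tasks on arrival. A probed server remembers the job and asks it for work later, as in the Sparrow and Eagle schedulers [14, 2]. Servers also need not take jobs in order of arrival. Our results concern this larger class of policies.

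**Challenges and our results.** There are two difficulties. First, servers may be idle only a fraction $1-\lambda$ of the time. Waiting jobs must therefore cover nearly every server with their probes, and random covering costs a logarithmic factor. Second, precedence constraints create feedback: delaying a task changes the future demand, and a job returns repeatedly to servers whose states it has influenced.

We remove the logarithm with random priority tiers. Tier $c$ holds about a fraction $2^{-c}$ of the jobs, and higher-priority tiers leave it about the same fraction of the capacity. A tier-$c$ job with $2^cr_c$ probes can thus start tasks at a rate of order $r_c$. The mean number of probes and the mean added delay are of orders
$$\sum_c r_c\qquad\text{and}\qquad k\sum_c\frac{2^{-c}}{r_c}.$$
There are about $\log_2\frac1{1-\lambda}$ tiers. Equal rates make the first sum proportional to this number, and equal probe counts do the same to the second. With $r_c\propto2^{-c/2}$, both sums converge.

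We remove the feedback by having each job follow a plan that depends on that job alone. The planned demand is then a sum over a Poisson process, and we show that almost every job keeps to its plan.

Suppose that jobs have $k$ tasks with i.i.d. finite-variance service times, that $N(1-\lambda)=\omega(k\log N)$, and that $P=\Omega(\log^2N)$. We prove the following.

- For every precedence graph, $\omega(P)$ probes per job give zero queueing delay, and no job is dropped. Every policy needs $(1-o(1))P$ probes.
- For independent exponential tasks, the exact threshold is $d=\omega(1/\log k)$.
- For such tasks at load $1-\beta N^{-\alpha}$ with $\alpha>0$, a policy that probes equally many servers for every job needs $d=\Omega(1)$.

The load condition allows every $\alpha<1$ when $k$ is small enough. For example, let $k=\lceil\ln^3N\rceil$ and $0<\alpha<1/2$. Batch-filling then needs $d=N^{\Omega(1/\log\log N)}$ by [19], whereas our policy works with $d\to0$.

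**Related work.** Varma, Castro and Maguluri [17] describe power-of-$d$ queue lengths below the zero-delay threshold for single-task jobs. Zero queueing with a central scheduler has been studied for multiserver and malleable jobs [18, 9]. Join-Idle-Queue [12] lets servers contact a dispatcher that has not probed them, so it lies outside our class.

The closest analyses of late binding concern FCFS servers and jobs without precedence constraints. Shneer and Stolyar [15] establish mean-field limits at a fixed load. In that limit, with exponential tasks, Hellemans and Van Houdt [7] show that the mean wait grows as $\frac1{d-1}\ln\frac1{1-\lambda}$. For single-task jobs they show that randomizing the number of probes does not change this growth. Our gain comes from coupling that randomization with priority.

Several ingredients have precedents. Tsitsiklis and Xu [16] use short service slots and dummy jobs to obtain vanishing delay on expander graphs at a fixed load. Lemma 1 adapts Graham's list-scheduling argument [6]. The tiers are analogous to elastic hashing [5], where geometric levels remove the dependence of the amortized probe count on the fullness of the table.

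## 2 Model

There are $N\ge2$ unit-speed servers, and no job is present at time $0$. Jobs arrive in a Poisson process of rate $\Lambda$. Each job is an independent copy of a random directed acyclic graph with $K$ tasks, where $1\le K\le k$ and $\bar k=\mathbb E[K]$. A task is *ready* once its predecessors have finished. It runs on one server without interruption.

Service times $X_v>0$ are i.i.d. and independent of the graphs. Their law $G$ does not depend on $N$, and has mean $1$ and second moment $\nu<\infty$. A policy learns a service time only by running the task. The load is $\lambda=\Lambda\bar k/N\in(0,1)$, and we write $\epsilon=1-\lambda$.

The work of a job is $W=\sum_vX_v$. Let $T^*$ be the largest total service time along a path, and $D$ the largest number of tasks on a path. Then $1\le\mathbb E[D]\le\mathbb E[T^*]$. The *basic model* is that of [19]: $K=k$, there are no edges, and $G$ is exponential. In it, $\mathbb E[T^*]=H_k=\sum_{n\le k}1/n$.

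Under a *probing policy*, a job may probe at any time. Each probe goes to a uniformly random server that the job has not yet probed. Its tasks run only on servers it has probed. Messages take no time. Let $F$ be the job's total number of probes.

We evaluate a policy through a *tagged job*, an independent job inserted at time $t$. When $t$ is not specified, $\mathbb E[T]$ and $\mathbb E[F]$ denote the upper limits, as $n\to\infty$, of their averages over $t\in[0,n]$. By the Mecke formula [8], these are the long-run means per job. The probe overhead is $d=\mathbb E[F]/\bar k$.

**The tiered probing policy.** The policy has a probe budget $M$ and a constant $A\ge16$. Put $\ell=\ln N$ and $L=\lceil\log_2(1/\epsilon)\rceil$. For $0\le c\le L$, define
$$u_c=2^{-c-1},\qquad r_c=\frac{2^{-c/2}M}{60}+A\ell,\qquad q_c=\min\Big\{1,\frac{4r_c}{u_cN}\Big\}.$$
Let $\theta_c$ be the least number of the form $2^j$, $j\in\mathbb Z$, such that
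$$\theta_c\ge\frac{A\ell^2}{r_c}+\frac{Ak\ell}{Nu_c^2}.\tag{1}$$
The *slots* of tier $c$ are the intervals $[n\theta_c,(n+1)\theta_c)$. Since $\theta_c$ is nondecreasing in $c$, a tier-$c$ slot is a union of tier-$c'$ slots whenever $c'\le c$.

1. *Probing.* An arriving job joins tier $c$ with probability $p_c$, where $p_c=u_c$ for $c<L$ and $p_L=2u_L$. It probes each server independently with probability $q_c$. A job *outranks* another if its tier number is smaller, or if the tiers agree and it arrived earlier.

2. *Planning.* At the start of each of its slots after arrival, the job plans $\lfloor r_c\theta_c\rfloor$ eligible tasks for that slot, in a fixed order. If fewer are eligible, it plans them all. For a planned task $v$, let $\tau_v$ be the end of its slot plus $X_v$. An unplanned task is *eligible* at time $s$ if every predecessor $w$ is planned and has $\tau_w\le s$.

3. *Failure.* The job *fails* if one of its tasks has not started by the end of its planned slot. Until then the job is *on plan*. A failed job probes all remaining servers.

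4. *Serving.* An *opening* occurs whenever a server finishes a task. The server asks the on-plan jobs that have probed it, in rank order, for an unstarted task planned for their current slot, and starts the first one offered. If there is none, it starts a ready task of a failed job. If there is none of these either, the opening is *wasted*, and the server runs a dummy task with a fresh duration from $G$.

At time $0$, each server begins a dummy task with an independent duration of density $1-G(x)$.

The planning rule does not need advance knowledge of service times. For an on-plan job, task $w$ finishes before $\tau_w$. So if $w$ is unfinished at time $s$, then $\tau_w>s$, and otherwise $\tau_w$ is known. In particular, eligible tasks are ready.

For the analysis we define the plan of every task by rule 2, even after a failure. A plan then depends only on the job's own arrival time, tier, graph and service times. A job arriving at time $t$ has *planned delay* $\hat T=\max_v\tau_v-t$. If it never fails, then $T\le\hat T$.

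The policy uses a common clock and the values of $N$, $\lambda$, $k$ and $G$. Dispatchers keep no information from one job to the next.

## 3 Main Results

Throughout, $C$ denotes a constant that depends only on $G$. Its value may change between occurrences.

**Achievability Results.** The first theorem bounds the delay in a finite system.

**Theorem 1.** *There are constants $A$ and $C$, depending only on $G$, with the following property. Suppose that $k\le N$, $N(1-\lambda)\ge C\ln N$ and $C\ln^2N\le M\le N$. Under tiered probing, a job arriving at any time $t\ge0$ has $\mathbb E[F]\le M$ and*
$$\mathbb E[T]\le\mathbb E[T^*]+C\,\frac{\bar k}{M}+C\,\mathbb E[D]\left(\frac{\ln^2N}{M}+\frac{k\ln N}{N(1-\lambda)}\right).\tag{2}$$

Up to the constant $C$, the first two terms are Graham's bound for a job that has $M$ servers to itself. The load appears only in the last term, which does not involve $M$.

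**Theorem 2.** *If $N(1-\lambda)=\omega(k\log N)$ and $M=\omega(P+\log^2N)$, then tiered probing with budget $\min\{M,N\}$ has zero queueing delay.*

These theorems also cover correlated service times, provided tasks can be paused and moved after each unit of work. Take $G$ to be the point mass at $1$, and replace a task of integer length $x$ by a chain of $x$ unit tasks. The integer lengths within a job may then have any joint law with total at most $k$.

**Impossibility Results.** The next two theorems hold even if the policy observes every server and makes its scheduling decisions centrally.

**Theorem 3.** *Let $K=k$, and consider any probing policy.*

*(a) We have $\mathbb E[F]\,\mathbb E[T]\ge k^2/(k+\nu-1)$.*

*(b) In the basic model, if $d<1/8$, then $\mathbb E[T]\ge H_k+\frac1{32d}$.*

**Theorem 4.** *Let $K=k$. Suppose every job probes exactly $M\le N/2$ servers, chosen uniformly and independently of the arrivals and of the other jobs. Put $\delta=\max\{1-\lambda,1/M\}$. There is a constant $\delta_0>0$, depending only on $G$, such that $\delta\le\delta_0$ implies*
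$$\mathbb E[T]\ge\frac{k}{16M}\ln\frac1\delta .$$

Combining the two directions gives the thresholds.

**Corollary 5.** *Let $K=k$, $N(1-\lambda)=\omega(k\log N)$ and $P=\Omega(\log^2N)$.*

*(a) Any budget of $\omega(P)$ probes per job suffices for zero queueing delay, and $(1-o(1))P$ probes per job are necessary.*

*(b) In the basic model, zero queueing delay is achievable with overhead at most $d$ if and only if $d=\omega(1/\log k)$.*

*(c) In the basic model with $\lambda=1-\beta N^{-\alpha}$, for fixed $\beta>0$ and $0<\alpha<1$, a policy that probes equally many independently sampled servers for every job needs $d=\Omega(1)$.*

## 4 Proofs for Achievability Results (Theorems 1 and 2)

We first state four lemmas, which are proved in Appendix A. We assume $k\le N$ and $N\epsilon\ge A\ell$, as the hypotheses of Theorem 1 allow. The definitions give
$$u_c\ge\frac\epsilon4,\qquad \lambda\sum_{c'\le c}p_{c'}\le1-u_c,\qquad u_c^2N\theta_c\ge Ak\ell,\qquad \frac1N\le\theta_c\le34N^2.\tag{3}$$
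The last inequality follows from $\theta_c\le2\ell+32k/\epsilon$.

Call an event *negligible* if its probability is at most $N^{-a}$, where $a$ depends only on $A$ and $G$ and tends to infinity with $A$.

**Plans and openings.** The first lemma compares a plan with the critical path.

**Lemma 1 (Planned Delay).** *A tier-$c$ job has*
$$\hat T\le T^*+2D\theta_c+\frac{2K}{r_c}\qquad\text{and}\qquad\hat T\le W+102N^3.$$

The dummy tasks make the law of the openings independent of the scheduling decisions. By the *job data* we mean the arrival times, graphs, tiers and initial probe sets of all jobs. Let $O_i(I)$ be the number of openings of server $i$ in an interval $I\subset[0,\infty)$. Let $\gamma=-\ln\mathbb E[e^{-X}]$, which lies in $(0,1]$.

**Lemma 2 (Openings).** *The openings of the servers form independent stationary renewal processes of rate $1$, independent of the job data. Moreover,*
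$$\operatorname{Var}O_i(I)\le2\nu|I|,\qquad \mathbb P\{O_i(I)>y\}\le e^{1+|I|-\gamma y}\quad(y\ge0).$$

**Failures.** The main step is to show that failures are rare. A crude tail bound then controls their cost.

**Lemma 3 (Failure Probability).** *The event that the tagged job fails is negligible, uniformly in its arrival time. This remains true if one further job is inserted at any fixed time.*

**Lemma 4 (Delay Tail).** *For every arrival time and every $x>0$, we have $\mathbb P\{T>x\}\le CN^{13}/x^2$, where $C$ does not depend on $A$.*

**Proof sketch for Theorems 1 and 2.** Consider one slot of a tier-$c$ job. Because slots are nested, the on-plan jobs that outrank it use no more openings in this slot than they have planned there. Concentration of the planned demand and of the openings leaves a fraction $u_c/2$ of the capacity free. The free openings are independent of the job's probe set, because nothing the job does affects an on-plan job of higher rank. One random probe set therefore works in every slot of the plan with high probability. It remains to average Lemma 1 over the tiers.

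We will use the following fact. If $V\ge0$ and $\mathbb P\{V>x\}\le B/x^2$ for all $x>0$, then every event $\mathcal E$ satisfies
$$\mathbb E[V\mathbf 1_{\mathcal E}]\le\int_0^\infty\min\{\mathbb P(\mathcal E),B/x^2\}\,dx=2\sqrt{B\,\mathbb P(\mathcal E)}.\tag{4}$$

### 4.1 Proof of Theorem 1

Let $\mathcal E$ be the event that the tagged job fails. By Lemmas 3 and 4 and (4), we can fix $A$ so large that
$$\mathbb P(\mathcal E)\le1/N,\qquad\mathbb E[T\mathbf 1_{\mathcal E}]\le1/N.$$

Since $p_c\le2u_c$ and $\sum_{c\ge0}2^{-c/2}<3.5$,
$$\mathbb E[F]\le\sum_cp_cq_cN+1\le8\sum_cr_c+1\le\frac M2+8A\ell(L+1)+1.$$
We have $L+1\le\log_2N+2$. The right side is therefore at most $M$ when the constant in $M\ge C\ell^2$ is large enough.

Next, (1) and $2^L<2/\epsilon$ give
$$\sum_c\frac{p_c}{r_c}\le\frac{60}M\sum_c2^{-c/2}\le\frac{210}M,$$
$$\sum_cp_c\theta_c\le2A\ell^2\sum_c\frac{p_c}{r_c}+\frac{2Ak\ell}N\sum_{c\le L}2^{c+2}\le\frac{420A\ell^2}M+\frac{32Ak\ell}{N\epsilon}.$$
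The tier is independent of the graph and the service times. Lemma 1 thus shows that $\mathbb E[\hat T]$ is at most the right side of (2). Finally, $\mathbb E[T]\le\mathbb E[\hat T]+1/N$, and $1/N\le\bar k/M$. ∎

### 4.2 Proof of Theorem 2

We have $P\le k=o(N)$. The budget $\min\{M,N\}$ is therefore also $\omega(P+\log^2N)$, and we may assume $M\le N$. Theorem 1 applies for large $N$. Dividing (2) by $\mathbb E[T^*]\ge\mathbb E[D]$ gives
$$0\le\frac{\mathbb E[T]}{\mathbb E[T^*]}-1\le C\left(\frac{P+\ln^2N}M+\frac{k\ln N}{N\epsilon}\right)\to0.\qquad∎$$

## 5 Proofs for Impossibility Results (Theorems 3 and 4)

**Proof sketch.** Theorem 3 uses only that a job with $F$ probes receives service at rate at most $F$. For Theorem 4, a small delay implies that few jobs are present. Their probes must nevertheless cover nearly all servers. The scheduler can choose which jobs remain, so we rule out every small set of recent arrivals at once.

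### 5.1 Proof of Theorem 3

It suffices to treat a job whose arrival time is uniform in $[0,n]$, and then let $n\to\infty$.

(a) Since $FT\ge W$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb E[F]\,\mathbb E[T]\ge\big(\mathbb E\sqrt W\big)^2\ge\frac{(\mathbb EW)^3}{\mathbb E[W^2]}=\frac{k^2}{k+\nu-1}.$$

(b) Let $V_j$ be the total service the job receives while exactly $j$ of its tasks are unfinished. By memorylessness, $V_1,\dots,V_k$ are independent exponentials of mean $1$. During that period the service rate is at most $\min\{j,F\}$, so
$$T\ge\sum_{j=1}^k\frac{V_j}{\min\{j,F\}}.$$

The event $\mathcal A=\{F\le2kd\}$ has probability at least $1/2$. On $\mathcal A$, every $j>k/2\ge4kd$ satisfies $1/\min\{j,F\}-1/j\ge1/(4kd)$. Writing $V=\sum_{j>k/2}V_j$, we obtain
$$\mathbb E[T]\ge H_k+\frac{\mathbb E[V\mathbf 1_{\mathcal A}]}{4kd}.$$

Since $1\le\mathbb E[F]=kd<k/8$, the sum $V$ has $m\ge k/2\ge4$ terms. Also $|\operatorname{Cov}(V,\mathbf 1_{\mathcal A})|\le\sqrt m/2$. Hence $\mathbb E[V\mathbf 1_{\mathcal A}]\ge m/2-\sqrt m/2\ge k/8$, which proves the claim. ∎

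### 5.2 Proof of Theorem 4

Put $h=\frac k{16M}\ln\frac1\delta$, and suppose that $\mathbb E[T]<h$. Call a job *short* if its delay is at most $w=h/\delta^2$. In the long run, at most a fraction $\delta^2$ of the jobs are not short. Since $\mathbb E[W^2]\le\nu k^2$, the Cauchy–Schwarz inequality shows that they carry at most a fraction $\sqrt\nu\,\delta$ of the work.

Observe the system at a uniform time in $[0,n]$, with $n$ large. Every short job arriving before $n-w$ finishes by time $n$. So the mean number of servers not working on short jobs is at most $N(\epsilon+\sqrt\nu\,\delta)+o(1)\le3\sqrt\nu\,\delta N$. The mean number of jobs present is at most $\Lambda h$. Put
$$m=4\Lambda h\le\frac N{4M}\ln\frac1\delta .$$
By Markov's inequality, there is a time $s$ at which the following event has probability at least $1/2$:

> Some set of at most $m$ jobs arriving in $[s-w,s]$ has probes that miss at most $12\sqrt\nu\,\delta N$ servers.

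We bound this probability from above. For small $\delta$, the expected number of sets of at most $m$ such arrivals is at most
$$\sum_{j\le m}\frac{(\Lambda w)^j}{j!}\le\Big(\frac{e\Lambda w}m\Big)^m\le\delta^{-2m}\le\exp\Big(\frac{N\delta}2\ln^2\frac1\delta\Big).$$

A fixed set misses each server with probability at least $(1-M/N)^m\ge e^{-2Mm/N}\ge\sqrt\delta$. The indicators of the missed servers are negatively associated, so the Chernoff bound applies to their sum [3]. The set therefore misses at most $N\sqrt\delta/2$ servers with probability at most $e^{-N\sqrt\delta/8}$.

For small $\delta$ we have $12\sqrt\nu\,\delta\le\sqrt\delta/2$, and the union bound gives probability at most $e^{-N\sqrt\delta/16}$. This is less than $1/2$ because $N\ge M\ge1/\delta$. We have reached a contradiction. ∎

### 5.3 Proof of Corollary 5

Note that $k\ge P\to\infty$. Part (a) follows from Theorems 2 and 3(a).

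In (b), sufficiency follows from (a), since $P=k/H_k$. If $d\log k$ is bounded along a subsequence, then Theorem 3(b) gives $\mathbb E[T]-H_k=\Omega(\log k)$ along it.

In (c), let $M=kd$. If $M>N/2$, then $d\ge1/2$. Otherwise, zero queueing delay forces $M\ge(1-o(1))k/H_k$. Together with $k\le N$, this gives $\ln(1/\delta)\ge(\alpha-o(1))\ln k$. Theorem 4 then gives $d\ge(\alpha-o(1))/16$. ∎

## 6 Discussion on an Alternative Notion of Overhead

Late binding uses messages other than probes, since servers must ask jobs for tasks. One might worry that the dependence on the load has simply moved into these queries. The next theorem, proved in Appendix B, shows that it has not.

Let a job withdraw its probes when its last task starts. Let $Q$ be the number of queries that it receives, and let $\mathbb E[Q]$ denote the long-run mean.

**Theorem 6.** *Under the assumptions of Theorem 2, with $M\le N$ and $A$ a sufficiently large constant, tiered probing has $\mathbb E[Q]=O(\bar kM/P)$.*

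Since $M\le\bar kM/P$, the probes, queries, replies and withdrawals together amount to $O(M/P)$ messages per task. When $P=\Omega(\log^2N)$, this quantity may tend to infinity arbitrarily slowly, independently of the load.

## 7 Conclusions

For jobs with average parallelism $P=\Omega(\log^2N)$ and loads with $N(1-\lambda)=\omega(k\log N)$, we showed that $\omega(P)$ probes per job give zero queueing delay. For jobs with a fixed number of tasks, this is optimal up to an arbitrarily slowly growing factor. In the model of Weng and Wang it is the exact threshold. Tiered probing reaches it by slowing a few jobs and letting them probe widely, so that they absorb the capacity other jobs miss.

For $P=o(\log^2N)$, our bound of $\omega(\log^2N)$ probes does not match the lower bound. This includes the smallest values of $k$ allowed in [19]. We also leave open correlated tasks that cannot be paused, and whether the common clock and the dummy tasks can be avoided.

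## Appendix A: Proofs of Lemmas 1–4

We use standard concentration inequalities [1, Chapter 2]. Let $\xi_i\le b$ be independent and centered, with variances summing to at most $v$. The inequalities of Bernstein and Bennett imply
$$\mathbb P\Big\{\sum_i\xi_i\ge x\Big\}\le\exp\Big(-\min\Big\{\frac{x^2}{4v},\frac{3x}{4b}\Big\}\Big),\tag{5}$$
$$\mathbb P\Big\{\sum_i\xi_i\ge x\Big\}\le\Big(\frac{ev}{bx}\Big)^{x/b}.\tag{6}$$

Let $Y$ be a sum of independent variables in $[0,b]$, or a sum of weights in $[0,b]$ over the points of a marked Poisson process. If $Y$ has mean $\mu$, then $\ln\mathbb E[e^{sY}]\le\mu(e^{sb}-1)/b$ for all real $s$. Hence
$$\mathbb P\{Y\ge\mu+x\}\le e^{-x^2/(2b(\mu+x/3))},\qquad\mathbb P\{Y\le\mu-x\}\le e^{-x^2/(2b\mu)}.\tag{7}$$

### A.1 Proof of Lemma 1

Start at a task with the largest $\tau_v$, and repeatedly move to a predecessor with the largest $\tau_w$. Read in forward order, this gives a path $v_1,\dots,v_m$ whose first task has no predecessor. Let $\tau_{v_0}$ denote the arrival time.

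Task $v_j$ is eligible from the first slot boundary at or after $\tau_{v_{j-1}}$ until it is planned. If it is passed over in $z_j$ slots, then
$$\tau_{v_j}\le\tau_{v_{j-1}}+(z_j+2)\theta_c+X_{v_j}.$$
Each of these $z_j$ slots contains $\lfloor r_c\theta_c\rfloor$ planned tasks and lies in $[\tau_{v_{j-1}},\tau_{v_j})$. Thus $\sum_jz_j\le K/\lfloor r_c\theta_c\rfloor$. Summing over $j$ gives
$$\hat T\le T^*+2D\theta_c+\frac{K\theta_c}{\lfloor r_c\theta_c\rfloor}.$$
The first claim follows because $r_c\theta_c\ge1$. The right side is also at most $W+3k\theta_c$, so the second follows from (3). ∎

### A.2 Proof of Lemma 2

Condition on the job data and the initial dummy durations. Reveal each later duration, real or dummy, at the moment its task starts. The durations already revealed determine the next opening, its server, and the task that starts there. That task's duration has not been examined, so its conditional law is $G$.

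By induction, the successive durations at the servers form independent i.i.d. sequences, independent of the job data. The initial density $1-G(x)$ makes the resulting renewal processes stationary.

Let $U(s)$ be the mean number of renewals in $(0,s]$ following a renewal at $0$. Lorden's inequality [11] gives $U(s)\le s+\nu-1$. Writing $O=O_i(I)$ and $z=|I|$, we have $\mathbb E[O]=z$ and
$$\mathbb E[O(O-1)]=2\int_0^zU(s)\,ds\le z^2+2(\nu-1)z.$$
This proves the variance bound.

If $O>y$, the $\lfloor y\rfloor$ durations following the first opening in $I$ sum to at most $z$. By the exponential Markov inequality, this has probability at most $e^{z-\gamma\lfloor y\rfloor}\le e^{1+z-\gamma y}$. ∎

### A.3 Proof of Lemma 3

Condition on the tagged job's tier $c$, and drop the subscript from $u_c,r_c,q_c,\theta_c$. Let $S$ be its initial probe set. Fix a tier-$c$ slot $I$ that starts at or after its arrival.

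Let $f_i$ be the number of openings of server $i$ in $I$ that are not taken by on-plan jobs outranking the tagged job. Put
$$Z(I)=\sum_{i\in S}f_i .$$
While the tagged job is on plan and has unstarted tasks, it is offered every opening counted by $Z(I)$. It therefore cannot fail in $I$ if $Z(I)\ge\min\{r\theta,k\}$.

*Step 1: independence.* Suppose we know each server's sequence of durations and the job data of the other jobs. We can then reconstruct, opening by opening, the actions of the on-plan jobs that outrank the tagged job. Indeed, they are asked before all other jobs, and the duration of each task they start can be read from its server's sequence. By Lemma 2, the vector $(f_i)$ is independent of $S$.

*Step 2: demand.* Let $Y$ be the number of tasks planned in $I$ by Poisson arrivals of tiers at most $c$. Each plan depends only on its own job. So $Y$ is a sum over a marked Poisson process, with weights at most $k$.

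Shifting a tier-$c'$ arrival by $\theta_{c'}$ shifts its plan by one slot. If arrivals ran over the whole real line, the mean number of tier-$c'$ tasks planned per tier-$c'$ slot would therefore be
$$\Lambda p_{c'}\bar k\,\theta_{c'}=\lambda Np_{c'}\theta_{c'}.\tag{8}$$
Starting the arrivals at time $0$ only decreases this mean. By nesting and (3), $\mathbb E[Y]\le(1-u)N\theta$. Inequality (7) gives
$$\mathbb P\{Y>(1-7u/8)N\theta\}\le e^{-u^2N\theta/(128k)}\le N^{-A/128}.$$

One further inserted job adds at most $k\le uN\theta/8$ tasks. On-plan jobs start tasks only in their planned slots. Outside a negligible event, those that outrank the tagged job therefore take at most $(1-3u/4)N\theta$ openings in $I$.

*Step 3: supply.* Apply (5) to the variables $\theta-O_i(I)\le\theta$:
$$\mathbb P\Big\{\sum_iO_i(I)<(1-u/4)N\theta\Big\}\le\exp\Big(-\min\Big\{\frac{u^2N\theta}{128\nu},\frac{3uN}{16}\Big\}\Big).$$
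This is negligible, because $u^2N\theta\ge A\ell$ and $uN\ge A\ell/4$.

Put $\kappa=(\theta+\sqrt A\,\ell)/\gamma$. By Lemma 2, $\mathbb P\{\max_iO_i(I)>\kappa\}\le eN^{1-\sqrt A}$. Supply and demand are dependent, but a union bound suffices. Outside a negligible event,
$$\sum_if_i\ge\frac{uN\theta}2\qquad\text{and}\qquad\max_if_i\le\kappa.\tag{9}$$

*Step 4: the probe set.* Condition on a vector $(f_i)$ that satisfies (9). If $q=1$, then $Z(I)\ge uN\theta/2\ge k$. Otherwise, by Step 1, $Z(I)$ is a sum of independent variables in $[0,\kappa]$ with mean at least $quN\theta/2=2r\theta$. By (7), the conditional probability that $Z(I)<r\theta$ is at most $e^{-r\theta/(4\kappa)}$. Since $r\ge A\ell$ and $r\theta\ge A\ell^2$,
$$\frac{r\theta}\kappa\ge\frac\gamma2\min\Big\{r,\frac{r\theta}{\sqrt A\,\ell}\Big\}\ge\frac\gamma2\sqrt A\,\ell.\tag{10}$$
Failure in any fixed slot is therefore negligible.

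*Step 5: all slots.* Let $N^{-a}$ be the bound for one slot. The plan uses only the first $\hat T/\theta$ slots after arrival, and $\mathbb E[\hat T/\theta]\le103N^4$ by Lemma 1 and (3). For any integer $n\ge1$, the failure probability is thus at most
$$nN^{-a}+103N^4/n.$$
Taking $n=\lceil N^{a/2}\rceil$ proves the lemma. ∎

### A.4 Proof of Lemma 4

At a wasted opening, no failed job has a ready, unstarted task. Every unfinished failed job therefore has a task in service. In particular, there are at most $N$ such jobs.

We first show that for all $s_0\ge0$ and $y>0$,
$$\mathbb P\{\text{no opening in }[s_0,s_0+y]\text{ is wasted}\}\le CN^{10}/y^2.\tag{11}$$
We may assume $y\ge840\nu N^5$, since otherwise the bound is trivial for a suitable $C$.

Put $g=\epsilon y/8$ and $z_n=y+ng$. Let $Y_n$ be the total number of tasks in the Poisson arrivals whose planned stay, from arrival until $\hat T$ later, meets $[s_0-(n+1)g,\,s_0+y]$. By Lemma 1 and $\Lambda\le N$,
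$$\mathbb E[Y_n]\le\lambda N(z_n+g)+103N^5.$$
Since $\epsilon N\ge1$, it follows that
$$k(N+1)+\mathbb E[Y_n]\le(1-3\epsilon/4)Nz_n.\tag{12}$$

Suppose the event in (11) occurs. Let $s$ be the time of the last wasted opening before $s_0$, or $0$ if there is none. Put $n=\lfloor(s_0-s)/g\rfloor$. Every opening in $J_n=(s_0-ng,\,s_0+y]$ starts a real task. That task belongs to the tagged job, to one of at most $N$ jobs that were failed and unfinished at time $s$, or to a job counted by $Y_n$. Hence
$$\sum_iO_i(J_n)\le k(N+1)+Y_n.$$

By (12), either $\sum_iO_i(J_n)\le(1-\epsilon/4)Nz_n$ or $Y_n\ge\mathbb E[Y_n]+\epsilon Nz_n/2$. For fixed $n$, inequalities (6) and (7) bound the probabilities of these events by
$$\Big(\frac{8e\nu}{\epsilon z_n}\Big)^{\epsilon N/4}\qquad\text{and}\qquad e^{-\epsilon^2Nz_n/(8k)}.$$
Both are at most $CN^4/z_n^2$, because $\epsilon N\ge8$ and $k\le N$. Summing over $n$ and using $\sum_nz_n^{-2}\le9N/y^2$ proves (11).

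Now let the tagged job arrive at time $t$. Suppose that $W+102N^3\le y$, and that each of the $k$ intervals
$$[t+(2j-1)y,\ t+2jy],\qquad1\le j\le k,$$
contains a wasted opening. If the job does not fail, then $T\le\hat T\le y$. If it fails, it does so by time $t+y$. At each of the $k$ wasted openings it is then either finished or has a task in service. That task ends before the next interval begins, since $W<y$. In both cases $T\le(2k+1)y$.

By (11) and $\mathbb E[W^2]\le\nu N^2$, we get $\mathbb P\{T>3Ny\}\le CN^{11}/y^2$. Setting $x=3Ny$ completes the proof. ∎

## Appendix B: Proof of Theorem 6

Use the notation of Appendix A.3. An on-plan tagged job receives at most $Z(I)$ queries in slot $I$. We show that $Z(I)>72r\theta$ is negligible when the arrival time $t$ is large. Put $x=4r\theta/q$, so that $x=\max\{uN\theta,4r\theta\}$.

*Supply.* The variables $\min\{O_i(I),\kappa\}$ have mean at most $\theta$ and variance at most $2\nu\theta$. The truncation changes nothing outside a negligible event. By (3), (5) and (10), the event $\sum_iO_i(I)>N\theta+x$ is negligible.

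*Planned demand.* Let $Y'$ count the tasks planned in $I$ by jobs of tiers less than $c$. By (8), as $t\to\infty$ its mean tends to $\lambda(1-2u)N\theta$, uniformly over the slots after $t$. This limit is at least $(1-6u)N\theta$. By (3) and (7), the event $Y'<(1-8u)N\theta$ is negligible for large $t$.

*Failures of other jobs.* Let $\pi$ be the failure bound of Lemma 3, with one further job inserted. By the Mecke formula and Lemma 1, the expected number of jobs that contribute to $Y'$ and ever fail is at most
$$\Lambda\Big(\theta\pi+\int_0^\infty\min\big\{\pi,\ \mathbb P\{W+102N^3\ge y\}\big\}\,dy\Big)\le CN^4\sqrt\pi .$$
Outside a negligible event, all $Y'$ tasks therefore start in $I$ on plan.

Together these estimates give $\sum_if_i\le x+8uN\theta\le9x$ and $\max_if_i\le\kappa$. Given such a vector $(f_i)$, the mean of $Z(I)$ is at most $9qx=36r\theta$. By (7) and (10), the event $Z(I)>72r\theta$ is negligible.

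The argument of Step 5 extends this bound to all slots of the plan. Together with Lemma 3, it shows that $Q\le72r\hat T\le72M\hat T$ outside a negligible event.

It remains to bound the contribution of that event. The count $Q$ is at most the total number of openings in $[t,t+T]$. Lemmas 2 and 4 give
$$\mathbb P\{Q>y\}\le\mathbb P\Big\{T>\frac{\gamma y}{2N}\Big\}+Ne^{1-\gamma y/(2N)}\le\frac{CN^{15}}{y^2}.$$
By (4), for large $A$ we obtain $\mathbb E[Q]\le72M\,\mathbb E[\hat T]+1$. Section 4 shows that $\mathbb E[\hat T]\le(1+o(1))\mathbb E[T^*]$. Since $\mathbb E[T^*]=\bar k/P$, the theorem follows. ∎
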